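# The Price of a Light Tail in Result-Sensitive Noisy Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Noisy Comparison Model, each comparison is correct independently with a fixed probability $p\in(1/2,1)$. Epa, Gan and Wirth find a predecessor of index $k$, with error probability $Q$, in $O(\log\frac kQ)$ expected comparisons. No such bound can hold on every run. We determine how close to this ideal an algorithm can come.

We ask for a correct answer within a *budget* of $f(k)$ comparisons with probability $1-Q$. We also ask that the cost exceed each $s\ge f(k)$ with probability at most $2^{-\theta s}$. Fix $Q$, and consider non-decreasing budgets that do not depend on the length of the list. The best one is $(1+o(1))\log k/\rho(\theta)$, for an explicit function $\rho$. This function equals the channel capacity up to a threshold $\theta^*$, and then falls to zero as $\theta$ approaches $D=(2p-1)\log\frac p{1-p}$.

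The Shortlisting problem of Epa et al. has cheap results at both ends of its range, and obeys a different law: for $\theta^*<\theta<D/2$, its rate is $D/2-\theta$. For both problems we also find the second-order term, up to an arbitrarily small slack in $Q$. For Shortlisting, a further cube-root term is necessary exactly when $\theta=\theta^*$.

**Keywords and phrases** Noisy comparisons, predecessor queries, lower bounds, tail bounds, random walks

## 1 Introduction

A predecessor query on a sorted list of $n$ elements has a result $k\in\{0,\dots,n\}$, the number of list elements that do not exceed the query. We treat $k$ as the input. A comparison at *position* $x\in\{1,\dots,n\}$ has true answer 1 if $k\ge x$, and 0 otherwise. In the model of Feige et al. [11], each answer is flipped independently with probability $\varepsilon=1-p\in(0,1/2)$.

The *cost* $T$ of a run is its number of comparisons, and $\Pr_k$ denotes probability on input $k$. Algorithms may be randomised. They know $n$, $p$ and the tolerance $Q\in(0,1/2]$. Logarithms are binary.

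### 1.1 Applications

When comparisons are bought from human workers, an unusually long run is expensive, and a bound on the expected cost says little about how often that happens. The same concern arises in *Shortlisting* [9], where two ranked lists of candidates must be combined into a shortlist. We study the tail of the cost in both settings.

### 1.2 Previous Bounds

The algorithm of Feige et al. [11], which we call Feige, costs $O(\log\frac nQ)$ on every run. Epa, Gan and Wirth [9] give two *result-sensitive* bounds: $O(\log\frac{\log^{*(c)}n}{Q}+\log\frac kQ)$, and $O(\log\frac kQ)$ in expectation. They also observe that the cost of their random walk has an exponential tail, at an unspecified rate.

Their first bound is presented as a worst-case bound, but it should be read as a bound on the runs whose calls to Feige succeed. Indeed, every finite string of answers has positive probability on every input, so all inputs have the same worst-case cost. Counting leaves shows that this cost is at least $\log((1-Q)(n+1))$.

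### 1.3 The Open Question

Long runs on small results are therefore unavoidable. How rare can they be made, and what does this cost on large results?

An algorithm has *budget* $f$ if, on every input $k$, it returns $k$ within $f(k)$ comparisons with probability at least $1-Q$. It has *tail exponent $\theta$ at $k$* if, in addition,
$$\Pr\nolimits_k[T>s]\le 2^{-\theta s}\qquad\text{for all integers } s\ge f(k).$$
For $\theta>0$, the expected cost is then at most $f(k)+O(1)$. We seek the least budget compatible with a given exponent.

### 1.4 Our Contributions

Let $h$ be the binary entropy and $d(\cdot\|\cdot)$ the binary relative entropy. Put
$$\lambda=\log\tfrac p\varepsilon,\qquad C=1-h(p),\qquad D=(p-\varepsilon)\lambda,\qquad V=p\varepsilon\lambda^2 .$$
For $\beta\in(\varepsilon,p)$, put $d_0(\beta)=d(\beta\|\varepsilon)$, $d_1(\beta)=d(\beta\|p)=d_0(1-\beta)$ and $r(\beta)=h(\beta)-h(p)$. Since $-\log(p\varepsilon)=D+2h(p)$,
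$$d_0(\beta)+d_1(\beta)+2r(\beta)=D. \tag{1}$$

Let $\theta^*=d_0(1/2)=D/2-C$. For $0\le\theta\le\theta^*$, set $\beta_\theta=1/2$. For $\theta^*<\theta<D$, let $\beta_\theta\in(1/2,p)$ solve $d_0(\beta_\theta)=\theta$. Define $\rho(\theta)=r(\beta_\theta)$.

Our theorems allow one exponent at each end of the list. Fix $\theta_0,\theta_1\ge0$ with $\theta_0+\theta_1<D$, and define
$$R=\min\Big\{\rho(\theta_0),\ \rho(\theta_1),\ \frac{D-\theta_0-\theta_1}2\Big\},\qquad F_Q(\ell)=\frac\ell R+z_Q\sqrt{\frac{V\ell}{R^3}} .$$
Here $z_Q\ge0$ is the number that a standard normal variable exceeds with probability $Q$. Let $\chi=1$ if $(\theta_0,\theta_1)=(d_0(\beta),d_1(\beta))$ for some $\beta\in(\varepsilon,p)$, and $\chi=0$ otherwise. **All constants depend only on $p,\theta_0,\theta_1$.**

▶ **Theorem 1.** *There is a constant $c>0$ for which the following holds. Let $A\ge1$, and suppose that an algorithm satisfies*
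$$\Pr\nolimits_0[T>s]\le A2^{-\theta_0s}\quad\text{and}\quad\Pr\nolimits_n[T>s]\le A2^{-\theta_1s}$$
*for all integers $s\ge0$. Suppose also that, on each of $K$ different inputs, it is correct within $t$ comparisons with probability at least $1-Q$. Then, with $\ell=\log K$,*
$$t\ \ge\ F_Q(\ell)+c\chi\ell^{1/3}-O\Big(\log\frac{A(\ell+2)}Q\Big).$$

▶ **Theorem 2.** *For all $n$, $Q$ and $\xi\in(0,Q/2]$, there is a deterministic algorithm with budget*
$$f(k)=F_{Q-\xi}(\ell)+O\Big(\chi\ell^{1/3}+\log\frac{\ell+2}\xi\Big),\qquad \ell=\log(\min\{k,n-k\}+1).$$
*It has tail exponent $\theta_0$ at every $k\le n/2$, and $\theta_1$ at every $k>n/2$.*

With $\xi=Q/2$, the budget is $O(\ell+\log\frac1Q)$, and for fixed $Q$ its leading term is optimal. With $\xi=Q/\log(4n)$, we have $F_{Q-\xi}(\ell)=F_Q(\ell)+O(1)$, by Fact 3 below. The two theorems then agree up to an additive $O(\log\frac{\log 4n}Q)$ and the constant in front of $\chi\ell^{1/3}$. In this sense, the cube-root term is present exactly when $\chi=1$.

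#### Our Contribution to Applications

▶ **Corollary 3** (Predecessor). *Let $0\le\theta<D$, $R=\rho(\theta)$ and $\ell=\log(k+1)$.*

1. *For every $\xi\in(0,Q/2]$, some randomised algorithm has budget $F_{Q-\xi}(\ell)+O(\log\frac{\ell+2}\xi)$ and tail exponent $\theta$ at every $k$.*
2. *Every algorithm with a non-decreasing budget $f$ and tail exponent $\theta$ at $0$ has $f(k)\ge F_Q(\ell)-O(f(0)+\log\frac{\ell+2}Q)$.*

▶ **Problem 1** (Shortlisting [9]). *Given two disjoint sorted lists of $m$ elements each, find the set of the $m$ smallest elements. Let $k$ be the number of these that come from the first list.*

▶ **Corollary 4** (Shortlisting). *Let $0\le\theta<D/2$, $R=\min\{C,D/2-\theta\}$ and $\ell=\log(\min\{k,m-k\}+1)$. Let $\chi=1$ if $\theta=\theta^*$, and $\chi=0$ otherwise.*

1. *For every $\xi\in(0,Q/2]$, some algorithm has budget $F_{Q-\xi}(\ell)+O(\chi\ell^{1/3}+\log\frac{\ell+2}\xi)$ and tail exponent $\theta$ on every instance.*
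2. *Every algorithm with tail exponent $\theta$ on every instance, whose budget is a non-decreasing function of $\ell$, has $f(k)\ge F_Q(\ell)+c\chi\ell^{1/3}-O(f(0)+\log\frac{\ell+2}Q)$.*

Both rates tend to zero at the ends of their ranges. Hence a budget of $O(\ell+\log\frac1Q)$ is possible for predecessor queries if and only if $\theta<D$, and for Shortlisting if and only if $\theta<D/2$.

For example, let $p=0.9$. Every exponent up to $\theta^*\approx0.737$ allows the leading term $1.88\,\ell$ in both problems. At $\theta=1.2$, predecessor queries need about $2.08\,\ell$ comparisons, whereas Shortlisting needs about $14.7\,\ell$.

## 2 Related Work

Bentley and Yao [2] studied unbounded search without noise. Noisy versions are due to Pelc [18], Bille et al. [3], Dereniowski et al. [8], and Epa et al. [9]. We know of no earlier trade-off between the speed of such a search and the tail of its cost.

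For bounded search, the leading term $(\log n)/C$ goes back to Burnashev and Zigangirov [6]; see also Ben-Or and Hassidim [1] and Gretta and Price [12]. Gu and Xu [13] determine the expected cost up to a factor $1+o(1)$. Dereniowski, Łukasiewicz and Uznański [7] obtain the worst-case cost $\frac1C(\log n+O(\sqrt{\log n\log(1/Q)}+\log\frac1Q))$. The case $\theta_0=\theta_1=0$ of our theorems, with the algorithm cut off at its largest budget, identifies the square-root term.

Our algorithm uses Horstein's reweighting [14] with unequal splits, as in posterior matching [21]. It ends with a second search among the positions it has compared, as in [7].

The curve $\rho$ is known in coding theory. It is the inverse of the *red-alert exponent* of the binary symmetric channel, which measures how well a code can protect one special message. That exponent is due to Borade, Nakiboğlu and Zheng [5] and Sahai and Draper [20]; see also [16, 17]. The leading term of our one-ended lower bound is a close relative of their converse. Our setting adds three constraints: the questions are comparisons, the protection must hold at every time and for every input, and two opposite ends may need protection together. The last two constraints lead to the cube-root term, and the last to the linear law.

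The shape of $F_Q$ is the usual channel-dispersion expansion [19], and Lemma 7 is an information-spectrum argument in the manner of Verdú and Han [22]. The pairs with $\chi=1$ form the Hoeffding curve of binary hypothesis testing [4]. Our cube root comes from confining a random walk to a strip, as it does for branching random walks [10].

## 3 Lower Bounds for Light-Tailed Algorithms

We show that an algorithm with light tails has few ways to halt. We then show that few ways to halt cannot serve many inputs.

### 3.1 Probabilistic Tools

Let $P_x$ be the law of independent bits with mean $x$. Whatever positions are compared, the answers have law $P_\varepsilon$ on input $0$, and $P_p$ on input $n$.

Given $\beta\in(\varepsilon,p)$, let $\mu=\log\frac\beta{1-\beta}$, so that $|\mu|<\lambda$. The *counter* of a string $y\in\{0,1\}^s$ is $S=\sum_i(y_i-\beta)$, and $S_i$ denotes the counter of its first $i$ bits. Direct calculation gives
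$$P_\beta(y)=2^{-sh(\beta)+\mu S},\qquad \frac{P_\varepsilon(y)}{P_\beta(y)}=2^{-sd_0(\beta)-(\lambda+\mu)S},\qquad \frac{P_p(y)}{P_\beta(y)}=2^{-sd_1(\beta)+(\lambda-\mu)S}. \tag{2}$$
Consequently, for $u\ge0$,
$$P_\varepsilon[S\ge-u]\le2^{-sd_0(\beta)+2\lambda u},\qquad P_p[S\le u]\le2^{-sd_1(\beta)+2\lambda u}. \tag{3}$$

We draw the noise in advance as an infinite sequence, and let $E_s$ count the errors among its first $s$ terms. A given pattern of $s$ terms with $E_s$ errors has probability
$$p^{s-E_s}\varepsilon^{E_s}=2^{-sh(p)-\lambda(E_s-\varepsilon s)}. \tag{4}$$

▶ **Fact 1** (Maximal Hoeffding bound). *Let $X_1,X_2,\dots$ be independent, each with mean zero and range in an interval of length one. For $\delta>0$ and $u\ge0$,*
$$\Pr[\exists m:\ X_1+\dots+X_m\ge\delta m+u]\le e^{-8\delta u}.$$

This is the maximal inequality for the supermartingale $\exp(8\delta\sum_{i\le m}(X_i-\delta))$.

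▶ **Fact 2** (Komlós, Major and Tusnády [15]). *For every $t\ge1$, the variable $E_t$ can be coupled with a standard normal $Y$ so that, for every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$|\lambda(E_t-\varepsilon t)-\sqrt{Vt}\,Y|\le O(\log(t/\delta)).$$

▶ **Fact 3** (Normal tails). *We have $z_Q^2\le2\ln(1/Q)$. On $[-1,\infty)$, the derivative of $-\ln\Pr[Y\ge x]$ exceeds $1/4$. In particular, $z_{Q-\xi}-z_Q=O(\xi/Q)$ for $\xi\le Q/2$.*

### 3.2 Counting the Ways to Halt

Take an algorithm that satisfies the tail hypotheses of Theorem 1. After multiplying $A$ by $2^D$, we may assume that they hold with $T\ge s$ in place of $T>s$.

For $y\in\{0,1\}^s$, let $\mathrm{stop}(y)$ be the probability, over the algorithm's coins, that it halts after exactly $s$ comparisons when fed the answers $y$. Put
$$N_s=\sum_{y\in\{0,1\}^s}\mathrm{stop}(y),\qquad H=R+h(p).$$
The tail hypotheses give
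$$\sum_y\mathrm{stop}(y)P_\varepsilon(y)\le A2^{-\theta_0s},\qquad\sum_y\mathrm{stop}(y)P_p(y)\le A2^{-\theta_1s}. \tag{5}$$

▶ **Lemma 5.** $N_s\le2A\cdot2^{sH}$.

**Proof.** We prove the bound for each of the three terms in the definition of $R$.

Let $\beta=\beta_{\theta_0}$. If $\beta=1/2$, then $N_s\le2^s=2^{sh(\beta)}$. Otherwise, $\mu>0$ and $d_0(\beta)=\theta_0$. By (2), each string with $S\ge0$ has $P_\beta(y)\ge2^{-sh(\beta)}$, so there are at most $2^{sh(\beta)}$ of them. Each string with $S<0$ has $P_\varepsilon(y)\ge2^{-s(h(\beta)+\theta_0)}$. By (5), these contribute at most $A2^{sh(\beta)}$ to $N_s$. This settles the term $\rho(\theta_0)$, and the term $\rho(\theta_1)$ is symmetric.

Finally, $P_\varepsilon(y)P_p(y)=(p\varepsilon)^s$ for every $y$. By Cauchy–Schwarz and (5),
$$N_s\,(p\varepsilon)^{s/2}\le A2^{-(\theta_0+\theta_1)s/2}.$$
Since $-\log(p\varepsilon)=D+2h(p)$, this settles the third term. ◀

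When $\chi=1$, the two tail bounds constrain the counter from opposite sides at every earlier time. This reduces the count further.

▶ **Lemma 6.** *There is a constant $c_0>0$ such that $N_s\le O(A(s+1))\cdot2^{sH-c_0\chi s^{1/3}}$.*

**Proof.** By Lemma 5, we may assume that $s\ge1$ and $(\theta_0,\theta_1)=(d_0(\beta),d_1(\beta))$. By symmetry, we may assume that $\beta\ge1/2$. Then $H=h(\beta)$, by (1).

Feed the algorithm answers drawn from $P_\beta$, and let $W=s^{1/3}$. Fix $i\le s$. Using (2), change measure to $P_\varepsilon$ when $S_i\le-W$, and to $P_p$ when $S_i\ge W$. This gives
$$P_\beta[T\ge i,\ |S_i|\ge W]\le2A\,2^{-(\lambda-\mu)W}.$$

Under $P_\beta$, the counter is a random walk with mean zero. By the central limit theorem, a suitable $\Theta(W^2)$ steps move it by at least $2W$ with probability at least $1/2$. So it stays in $(-W,W)$ for $s$ steps with probability $O(1)\,2^{-\Omega(s/W^2)}$. Adding these bounds, we obtain a constant $c'>0$ with
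$$P_\beta[T=s]\le O(As)\,2^{-c's^{1/3}}.$$

Let $x=c's^{1/3}/(2\lambda)$. Strings with $S\ge-x$ have $P_\beta(y)\ge2^{-sH-\lambda x}$, so they contribute $O(As)\,2^{sH-\lambda x}$ to $N_s$. Strings with $S<-x$ have $P_\varepsilon(y)\ge2^{-s(H+\theta_0)+\lambda x}$, so by (5) they contribute at most $A2^{sH-\lambda x}$. Take $c_0=c'/2$. ◀

### 3.3 From Counting to Cost

Define $Z_s=Rs-\lambda(E_s-\varepsilon s)-c_0\chi s^{1/3}$.

▶ **Lemma 7.** *For every set $\mathcal K$ of $K=2^\ell$ inputs, every integer $t\ge1$ and every $u\ge0$,*
$$\frac1K\sum_{k\in\mathcal K}\Pr\nolimits_k[\text{correct and }T\le t]\ \le\ \Pr[Z_t>\ell-2u]+O(At^2)\,2^{-\Omega(u)}.$$

**Proof.** Fix the coins. Each halting string $y$, of length $s$, gives the correct result for at most one input. By (4), its probability on that input is $2^{Z_s-sH+c_0\chi s^{1/3}}$. Averaging over the coins and applying Lemma 6,
$$\sum_k\Pr\nolimits_k[\text{correct},\ T=s,\ Z_s\le\ell-u]\le O(A(s+1))\,K2^{-u}.$$
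Sum this over $s\le t$. On every remaining correct run with $T\le t$, either $Z_t>\ell-2u$, or $Z_s>Z_t+u$ for some $s\le t$.

Since $c_0(t^{1/3}-s^{1/3})\le R(t-s)/2+O(1)$, the second case implies
$$\lambda\big(E_t-E_s-\varepsilon(t-s)\big)\ge R(t-s)/2+u-O(1).$$
Fact 1, applied to the noise read backwards from time $t$, bounds its probability by $O(1)\,2^{-\Omega(u)}$. ◀

**Proof of Theorem 1.** Let $\Delta=\log(A(\ell+2)/Q)$. Changing $t$ by at most one, we may assume that it is a positive integer. We may also assume that $t=O(\ell+\log\frac1Q)$, as otherwise there is nothing to prove. Thus $\log t=O(\Delta)$.

Choose $u=O(\Delta)$ so that the last term in Lemma 7 is at most $Q/(16t)$. Apply Fact 2 with $\delta=Q/(16t)$. We obtain
$$\Pr\big[\sqrt{Vt}\,Y\ge Rt-c_0\chi t^{1/3}-\ell+O(\Delta)\big]\le Q\big(1+\tfrac1{8t}\big).$$
On the other hand, Fact 3 gives $\Pr[Y\ge z_Q-1/\sqrt t]\ge Qe^{1/(4\sqrt t)}$, which is larger. Therefore,
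$$Rt\ge\ell+z_Q\sqrt{Vt}+c_0\chi t^{1/3}-O(\Delta). \tag{6}$$

In particular, $t\ge\ell/R-O(\Delta)$. Hence $\sqrt t\ge\sqrt{\ell/R}-O(\sqrt\Delta)$ and $t^{1/3}\ge(\ell/R)^{1/3}-O(\Delta)$. Substituting these into (6), and using $z_Q=O(\sqrt\Delta)$, proves the theorem. ◀

**Expected cost.** Suppose that $\ell\to\infty$ and $\log A=o(\ell)$. For fixed $\delta\in(0,1)$, take $t=\lfloor(1-\delta)\ell/R\rfloor$ and $u=\delta\ell/4$. The right-hand side of Lemma 7 then tends to zero. So, under the tail hypotheses, an algorithm with error at most $Q$ has expected cost at least $(1-Q-o(1))\ell/R$, averaged over any $2^\ell$ inputs.

## 4 A Matching Result-Sensitive Algorithm

The algorithm first finds a block that contains $k$, and then searches that block. If the block is wrong, the search must notice this quickly. An algorithm that *gives up* halts with an arbitrary answer. Throughout this section, let
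$$\Lambda_j=\log\frac{j+2}\xi,\qquad\Gamma_j=\Lambda_j+\chi j^{1/3}.$$

▶ **Fact 4** (Feige et al. [11]). *Given $m$ positions and $\delta\le1/2$, Feige finds the largest of them that is at most $k$, or reports that there is none. It errs with probability at most $\delta$, and costs at most $c_F\log(m/\delta)$ on every run.*

### 4.1 Steering the Counter

Our search chooses a *forecast* in $[\varepsilon,p]$ for the probability that the next answer is 1. It makes progress when the forecasts assign a small probability to the observed answers. The next lemma gives forecasts that push the counter into a strip, while losing little progress on every string that ends near the strip. The repulsion from the walls imitates a random walk conditioned to stay in an interval.

▶ **Lemma 8.** *Fix $\beta\in(\varepsilon,p)$; constants in this lemma may depend on it. For every integer $m\ge0$ and every $M\in[1,\infty]$, there are widths $w_0,\dots,w_m>0$ and functions $\pi_0,\dots,\pi_{m-1}:\mathbb R\to[\varepsilon,p]$ such that:*

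- *(a) $w_i=O(1+\sqrt{\min\{i,m-i,M\}})$ and $|w_{i+1}-w_i|\le(\beta-\varepsilon)/2$;*
- *(b) $\pi_i(x)=p$ for $x\le0$, and $\pi_i(x)=\varepsilon$ for $x\ge w_i$;*
- *(c) for every $y\in\{0,1\}^m$, the product $\nu(y)=\prod_{i<m}\pi_i(S_i)^{y_{i+1}}(1-\pi_i(S_i))^{1-y_{i+1}}$ satisfies*
$$\log\nu(y)\le-mh(\beta)+O\big(|S_m|+\log(m+2)+m/M\big).$$

**Proof.** Let
$$\psi(\eta)=\ln\big(\beta e^{\eta(1-\beta)}+(1-\beta)e^{-\eta\beta}\big),\qquad\pi(\eta)=\beta e^{\eta(1-\beta)-\psi(\eta)}.$$
Changing the mean of a bit $y$ from $\beta$ to $\pi(\eta)$ multiplies its probability by $e^{\eta(y-\beta)-\psi(\eta)}$. Choose $\eta_-<0<\eta_+$ with $\pi(\eta_-)=\varepsilon$ and $\pi(\eta_+)=p$. On $[\eta_-,\eta_+]$, we have $\psi''=\pi(1-\pi)\ge p\varepsilon$, and so $\psi(\eta)\ge p\varepsilon\eta^2/2$. Put
$$\eta^*=\max\{\eta_+,-\eta_-\},\qquad\kappa=\max\Big\{6(\eta^*+1),\ \frac{20}{p\varepsilon},\ \frac1{\beta-\varepsilon}\Big\}.$$

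For $w\ge2\kappa$ and $0<x<w$, let $g(x,w)$ be $\frac\kappa x-\frac\kappa{w-x}$, clipped to $[\eta_-,\eta_+]$. Extend $g$ by $\eta_+$ for $x\le0$, and by $\eta_-$ for $x\ge w$. Set
$$w_i=\sqrt{4\kappa^2+\min\{i,m-i,M\}},\qquad\pi_i(x)=\pi(g(x,w_i)).$$
Then $|w_{i+1}-w_i|\le1/w_i\le1/(2\kappa)$, and (a) and (b) follow.

For (c), define
$$G(x,w)=\int_0^xg(x',w)\,dx',\qquad v(x,w)=|g(x,w)|+2\kappa/w\ \le\ \eta^*+1.$$
These functions are locally Lipschitz, so it suffices to bound their derivatives where they exist.

The smaller of $\kappa/x$ and $\kappa/(w-x)$ is at most $2\kappa/w$. Hence both are at most $v$ wherever $g$ is unclipped. It follows that
$$|\partial_xg|\le2v^2/\kappa,\qquad|\partial_wg|\le v^2/\kappa,\qquad|\partial_wG|\le v.$$
For the last bound, note that $\partial_wG$ is the integral of $\kappa/(w-x')^2$ over the unclipped part of $[0,x]$. If that part is nonempty and ends at $\tilde x$, the integral is at most $\kappa/(w-\tilde x)\le v(\tilde x,w)=v(x,w)$.

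Both partial derivatives of $v$ are at most $2v^2/\kappa\le v/3$ in absolute value. So changing each argument by at most one multiplies $v$ by at most $e^{2/3}<2$.

Now write $g$ and $v$ for the values at $(S_i,w_i)$. Since $|S_{i+1}-S_i|\le1$ and $|w_{i+1}-w_i|\le v/(2\kappa)$,
$$G(S_{i+1},w_{i+1})-G(S_i,w_i)\ \ge\ g\cdot(y_{i+1}-\beta)-\frac{4v^2}\kappa-\frac{v^2}\kappa .$$
Moreover,
$$\frac{5v^2}\kappa\le\frac{10g^2}\kappa+\frac{40\kappa}{w_i^2}\le\psi(g)+\frac{40\kappa}{w_i^2}.$$
The terms $g\cdot(y_{i+1}-\beta)-\psi(g)$ sum to $\ln(\nu(y)/P_\beta(y))$. Telescoping gives
$$\ln\frac{\nu(y)}{P_\beta(y)}\le G(S_m,w_m)+\sum_{i<m}\frac{40\kappa}{w_i^2}\le\eta^*|S_m|+O(\log(m+2)+m/M).$$
The first identity in (2) completes the proof. ◀

### 4.2 Searching One Block

In this subsection, we assume that $\theta_0\ge\theta_1$. The other case of Lemma 10 follows by reversing the list.

One value of $\beta$ does not always suffice. We therefore divide the steps among several *tracks*, each with its own *bias* $\beta$ and its own counter.

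▶ **Lemma 9.** *There are at most four tracks, with fixed biases in $(\varepsilon,p)$, and a constant $\omega\ge0$ that is positive if $\chi=0$, with the following property. For every $t$, the steps $1,\dots,t$ can be assigned to tracks so that their biases $\beta_1,\dots,\beta_t$ satisfy, for all $s\le t$,*
$$\sum_{i\le t}r(\beta_i)\ge Rt-O(1),\qquad\sum_{i\le s}d_0(\beta_i)\ge\theta_0s-O(1),$$
$$\sum_{i\le s}d_1(\beta_i)\ge\theta_1s+\omega\min\{s,t-s\}-O(1).$$

**Proof.** Let $\beta=\beta_{\theta_0}$.

If $\theta_1\le d_1(\beta)$, use one track of bias $\beta$, and let $\omega=d_1(\beta)-\theta_1$. We check that $\omega=0$ forces $\chi=1$. If $\beta>1/2$, then $\theta_0=d_0(\beta)$ by definition. If $\beta=1/2$, then $\theta^*=\theta_1\le\theta_0\le\theta^*$, so again $\theta_0=d_0(\beta)$.

Now suppose that $\theta_1>d_1(\beta)$. Then $\beta>1/2$ and $\theta_0=d_0(\beta)$. By (1), $R=(D-\theta_0-\theta_1)/2<r(\beta)$.

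For small $|\sigma|$, let $\beta^\sigma\in(1/2,p)$ solve $r(\beta^\sigma)=R-\sigma$. Since $\beta^0>\beta$, continuity gives an $\omega>0$ such that $d_0(\beta^\sigma)>\theta_0+\sigma$ for $\sigma=\pm\omega$. By (1), the pair $(\theta_0+\sigma,\theta_1+\sigma)$ has the same sum as $(d_0(\beta^\sigma),d_1(\beta^\sigma))$. It is therefore a convex combination of the pairs $(d_0,d_1)$ at $\beta^\sigma$ and at $1-\beta^\sigma$.

Both of these biases have $r=R-\sigma$. Interleave them in the proportions of that combination, with rounding error at most one in every prefix. Use $\sigma=\omega$ for the first $\lfloor t/2\rfloor$ steps, and $\sigma=-\omega$ for the rest. ◀

▶ **Lemma 10.** *Let $I=\{a,\dots,b\}\subseteq\{1,\dots,n-1\}$ have at most $2^j$ elements. There is a deterministic procedure whose cost $T'$ is always at most $F_{Q-\xi}(j)+O(\Gamma_j)$, and which has the following properties.*

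- *(i) If $k\in I$, it returns $k$ except with probability $Q-5\xi/8$.*
- *(ii) If $k<a$, then $\Pr_k[T'>s]\le2^{-\theta_0s+O(\Gamma_j)}$ for all $s\ge0$. If $k>b$, the same holds with $\theta_1$.*

**Proof.** Let $t=\lceil F_{Q-\xi}(j)+c_1\Gamma_j\rceil$, and let $U$ be a sufficiently large constant times $\log(t/\xi)$. The constant $c_1$ is chosen last.

Assign $t$ steps to tracks by Lemma 9. Give each track the widths and forecasts of Lemma 8, with $m$ equal to its number of steps. Take $M=t^{2/3}$ if $\chi=1$, and $M=\infty$ otherwise.

**Algorithm 4.1** Block Search.

1. Put mass of density one on the real interval $[a,b+1)$.
2. For each of the $t$ steps:
   - Let $\pi$ be the current forecast of this step's track.
   - Find $x\in[a,b+1]$ such that $[x,b+1)$ holds a fraction $(\pi-\varepsilon)/(p-\varepsilon)$ of the mass.
   - Compare at position $\lfloor x\rfloor$. On answer 1, multiply the density by $p$ to the right of $x$ and by $\varepsilon$ to the left. On answer 0, do the opposite.
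   - Update the track's counter, and give up if it lies outside $[-U,w+U]$, where $w$ is the track's new width.
3. Run Feige, with tolerance $\xi/8$, on the positions that were compared, and return its result.

The cost bound is immediate.

*Giving up is unlikely.* Let $k\in I$. While a counter is at most zero, its track compares at $a$, where the true answer is 1. Each such stretch starts at height at least $-1$. To fall below $-U$ in $m'$ steps of the stretch, the track needs more than $\varepsilon m'+(p-\beta)m'+U-1$ errors.

While a counter is at least its width, the track compares at $b+1$, where the true answer is 0. Each such stretch starts at most 2 above the width. By Lemma 8(a), exceeding the width by $U$ in $m'$ steps takes more than $\varepsilon m'+(\beta-\varepsilon)m'/2+U-2$ errors.

The tracks are fixed in advance, so the noise on each track is independent from step to step. Apply Fact 1 and a union bound over the starting steps. The procedure gives up with probability at most $\xi/8$.

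*Position $k$ is compared.* Each step multiplies the total mass by $\pi$ on answer 1, and by $1-\pi$ on answer 0. If the procedure does not give up, every final counter has absolute value $O(U)$. By Lemmas 8(c) and 9, the final mass is then at most
$$2^{\,j-t(R+h(p))+O(U+\chi t^{1/3})}.$$

Suppose that position $k$ is never compared. Then the cell $[k,k+1)$ always lies wholly on the side of $x$ indicated by the true answer. Its final mass is therefore given by (4). Comparing the two masses,
$$\lambda(E_t-\varepsilon t)\ge Rt-j-O(U+\chi t^{1/3}). \tag{7}$$

Write $z=z_{Q-\xi}$. Since $Q-\xi\ge\xi$, we have $z^2=O(\Gamma_j)$. Hence $\sqrt t\le\sqrt{j/R}+O(\sqrt{c_1\Gamma_j})$, and
$$Rt-j-z\sqrt{Vt}\ge Rc_1\Gamma_j-O(\sqrt{c_1}\,\Gamma_j),\qquad U+\chi t^{1/3}=O(\sqrt{c_1}\,\Gamma_j),$$
with constants independent of $c_1\ge1$. For large $c_1$, the right-hand side of (7) exceeds $z\sqrt{Vt}$ by more than the coupling error in Fact 2 for $\delta=\xi/8$. So (7) has probability at most $Q-\xi+\xi/8$.

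If position $k$ is compared, step 3 returns it except with probability $\xi/8$. Adding the three failure probabilities proves (i).

*Tails.* All comparisons are at positions in $\{a,\dots,b+1\}$. Thus the answers have law $P_\varepsilon$ if $k<a$, and $P_p$ if $k>b$.

Let $s\le t$. For $T'>s$ to hold, every counter must be in range after step $s$. Apply (3) to each track and multiply. For $k<a$, the probability is at most
$$2^{-\sum_{i\le s}d_0(\beta_i)+O(U)}.$$
For $k>b$, Lemma 8(a) bounds it by
$$2^{-\sum_{i\le s}d_1(\beta_i)+O(U+\sqrt{\min\{s,\,t-s,\,M\}})}.$$
Now use Lemma 9. If $\chi=0$, the term $\omega\min\{s,t-s\}$ absorbs the square root, up to a constant. If $\chi=1$, the square root is at most $t^{1/3}$. This proves (ii) for $s\le t$. Step 3 adds only $O(\Lambda_j)$ comparisons, so (ii) holds for all $s$. ◀

### 4.3 The Complete Algorithm

It remains to find the block, and to remove the factor $2^{O(\Gamma_j)}$ from the tail. One tool does both.

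Since $\theta_0+\theta_1<D=d(p\|\varepsilon)$, we can fix $\varphi\in(0,1)$, $\bar\beta\in(1/2,p)$ and $\zeta>0$ with
$$\varphi\,d_0(\bar\beta)\ge\theta_0+3\zeta,\qquad(1-\varphi)\,d_0(\bar\beta)\ge\theta_1+3\zeta.$$

A *guard* for fixed intervals $I_1,I_2,\ldots\subseteq\{1,\dots,n-1\}$ works as follows. Step $i$ is either a *left probe*, at position $\min I_i$, or a *right probe*, at position $\max I_i+1$. The first $s$ steps contain $\lfloor\varphi s\rfloor$ left probes. A left probe *passes* on answer 1, and a right probe passes on answer 0. The guard raises an *alarm* once the $m$ probes of one kind made so far include fewer than $\bar\beta m-U_0$ passes. Here $U_0$ is a sufficiently large constant times $\log(1/\xi)$.

▶ **Lemma 11.**

- *(i) The probability of an alarm at a step $i$ with $k\in I_1\cap\dots\cap I_i$ is at most $\xi/8$.*
- *(ii) If $k<\min I_i$ for all $i>i_0$, the guard completes $s$ steps without an alarm with probability at most $2^{-(\theta_0+3\zeta)s+O(i_0+\log(1/\xi))}$. If $k>\max I_i$ for all $i>i_0$, the same holds with $\theta_1$.*

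**Proof.** In (i), probes pass independently with probability $p>\bar\beta$, so Fact 1 applies.

In (ii), consider the $m'\ge\varphi s-i_0-1$ left probes made after step $i_0$. They pass independently with probability $\varepsilon$, and at least $\bar\beta m'-U_0-i_0$ of them must pass. Apply (3). The other side is symmetric. ◀

The *level* of an input $k$ is $\lfloor\log(\min\{k,n-k\}+1)\rfloor$. The inputs of one level that are at most $n/2$ form a *block*, and so do those that exceed $n/2$. A block of level $j$ is an interval with at most $2^j$ elements. The blocks of level zero are $\{0\}$ and $\{n\}$.

Choose $\gamma>0$ so that $(\theta+\zeta)(1+c_F\gamma)\le\theta+2\zeta$ for both $\theta\in\{\theta_0,\theta_1\}$. Let $I_i$ be the interval of inputs whose level is at least $2^{\gamma i}$. The constants $c_2$ and $c_3$ are fixed in the proof below.

**Algorithm 4.2** The Complete Algorithm.

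1. Run a guard for $I_1,I_2,\dots$, until it raises an alarm or the next interval is empty. Let $J$ be its number of steps.
2. Consider the blocks of level below $2^{\gamma(J+1)}$. Select one by running Feige, with tolerance $\xi/8$, on their positive left endpoints; the result "none" selects $\{0\}$. Call the selected block $I$, its level $j'$, and the cost so far $T_1$.
3. If $T_1>c_2\Lambda_{j'}$, give up. Otherwise, if $j'=0$, return the element of $I$.
4. Run a new guard for $I,I,\dots$ for $u_{j'}=\lceil c_3\Gamma_{j'}\rceil$ steps. Give up on an alarm.
5. Run Block Search on $I$.

**Proof of Theorem 2.** Fix an input $k$ of level $j$. Let $\theta=\theta_0$ if $k\le n/2$, and $\theta=\theta_1$ otherwise. All inputs of higher level lie to the right of $k$ in the first case, and to its left in the second.

*The cost of selection.* Lemma 11(ii) applies to step 1 with $i_0=O(\log(j+2))$. Thus
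$$\Pr\nolimits_k[J>s]\le2^{-(\theta+3\zeta)s+O(\Lambda_j)}.$$
Also, $T_1\le(1+c_F\gamma)J+O(\log\frac1\xi)$. By the choice of $\gamma$,
$$\mathbb E_k\big[2^{(\theta+\zeta)T_1}\big]\le2^{O(\Lambda_j)}. \tag{8}$$
By Markov's inequality, we can fix $c_2$ so that $\Pr_k[T_1>c_2\Lambda_j]\le\xi/8$.

*Correctness.* By Lemma 11(i), $k\notin I_{J+1}$ except with probability $\xi/8$. In that case, the block of $k$ is among those considered in step 2. Each of steps 2, 3 and 4 adds at most $\xi/8$ to the failure probability. Step 5 adds at most $Q-5\xi/8$. The total is less than $Q$.

*Budget.* Once $c_3$ is fixed, there is a constant $c_4$ with the following property. Every run that selects level $j'$ and does not give up in step 3 costs at most
$$f_{j'}=F_{Q-\xi}(j')+c_4\Gamma_{j'}.$$
This sequence is non-decreasing, and we take $c_4$ large enough that $f_{j'}\ge u_{j'}$. Hence $f(k)=f_j$ is a budget. Since $j\le\ell$, it is within the stated bound.

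*Tail.* Let $T_2$ be the cost of steps 4 and 5 if $j'>j$, and let $T_2=0$ otherwise. For $s\ge f_j$, the event $T>s$ implies $T_1+T_2>s$. Indeed, a run with $j'\le j$ either stops at time $T_1$ or costs at most $f_j$.

Condition on steps 1 and 2, and suppose that $j'>j$. For $0\le s'<u_{j'}$, Lemma 11(ii) gives
$$\Pr[T_2>s']\le2^{-(\theta+3\zeta)s'+O(\log(1/\xi))}.$$
For $s'\ge u_{j'}$, Lemmas 11(ii) and 10(ii) together give
$$\Pr[T_2>s']\le2^{-\theta s'-3\zeta u_{j'}+O(\Gamma_{j'})}.$$
The implied constants do not depend on $c_3$. Since $u_{j'}\ge u_j$, a large $c_3$ therefore gives
$$\Pr[T_2>s']\le2^{-\theta s'-\zeta\min\{s',u_j\}+O(\log(1/\xi))}.$$
This last bound holds trivially when $s'<0$ or $j'\le j$.

Substitute $s'=s-T_1$. Since $s\ge u_j$, we have $\min\{s-T_1,u_j\}\ge u_j-T_1$. Taking expectations and using (8),
$$\Pr\nolimits_k[T>s]\le2^{-\theta s-\zeta u_j+O(\Lambda_j)}.$$
For a large enough $c_3$, this is at most $2^{-\theta s}$. ◀

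## 5 Conclusion

A result-sensitive noisy search cannot be fast on every run. The rate at which its long runs become rare determines how fast it can be on large results. Exponents up to $\theta^*$ leave the leading term unchanged. Beyond $\theta^*$, predecessor search follows the curve $\rho(\theta)$, and Shortlisting follows the line $D/2-\theta$.

We have not determined the constant in the cube-root term, or the exact logarithmic remainder. Our algorithm also relies on knowing $p$.

## A Appendix: Applications

### A.1 Predecessor Queries

**Proof of Corollary 3.** Take $(\theta_0,\theta_1)=(\theta,0)$. By (1), $(D-\theta)/2>\rho(\theta)$, and so $R=\rho(\theta)$. Also $\chi=0$, because $d_1$ is positive on $(\varepsilon,p)$.

For the upper bound, append $n$ infinite elements to the list. Simulate a noisy comparison with one of them by a coin that shows 1 with probability $\varepsilon$. Every input now lies in the left half of the range, and Theorem 2 applies.

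For the lower bound, the tail hypotheses of Theorem 1 hold with $A=2^{\theta f(0)}$. Since $f$ is non-decreasing, we may apply the theorem to the inputs $0,\dots,k$ with $t=f(k)$. ◀

### A.2 Shortlisting

**Proof of Corollary 4.** Take $\theta_0=\theta_1=\theta$ and $n=m$.

If $\theta\le\theta^*$, then $\rho(\theta)=C\le D/2-\theta$. If $\theta>\theta^*$, then $d_1(\beta_\theta)<\theta$, so (1) gives $\rho(\theta)>D/2-\theta$. Hence $R=\min\{C,D/2-\theta\}$. Since $d_0(\beta)=d_1(\beta)$ only at $\beta=1/2$, we have $\chi=1$ exactly when $\theta=\theta^*$.

Call the lists $L_A$ and $L_B$. Epa et al. [9, Observation 1] show that $k\ge x$ if and only if $L_A[x]<L_B[m-x+1]$. One comparison of elements thus implements a comparison at position $x$, and Theorem 2 gives the upper bound.

For the lower bound, consider for each $k\in\{0,\dots,m\}$ the instance
$$L_A[1]<\dots<L_A[k]<L_B[1]<\dots<L_B[m]<L_A[k+1]<\dots<L_A[m].$$
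Its shortlist contains exactly $k$ elements of $L_A$. Comparing $L_A[x]$ with any element of $L_B$ is a comparison at position $x$. A comparison within one list has a known true answer, so it can be simulated by a coin at no cost.

A Shortlisting algorithm therefore yields a search algorithm whose cost is no greater. Its budgets at $k=0$ and $k=m$ are equal, so the tail hypotheses hold with $A=2^{\theta f(0)}$. Apply Theorem 1 to the inputs $0,\dots,\min\{k,m-k\}$ with $t=f(k)$. ◀
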